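\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\SL}{\mathbf{SL}}
\newcommand{\gsl}{\mathfrak{sl}}
\newcommand{\gk}{\mathfrak{k}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Ha}{\mathcal{H}^1}
\newcommand{\Pk}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Local Finite-Time and Exponential Convergence of the Intensity-Based
Homography Observer on $\SL(3)$ for Images with Edges}
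\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the gradient observer on $\SL(3)$ that estimates a moving
homography from image intensities. Bouazza, van Goor, Mahony and Hamel proved
its local exponential stability for non-degenerate $W^{2,2}$ images, with exact
velocity measurements and constant brightness. Such images have no jumps. We
analyse the same observer, with the gradient taken in the sense of Clarke, for
images of bounded variation. If no non-zero infinitesimal homography is tangent
to all the edges in the image window, then small initial errors vanish in
finite time. This needs no velocity measurement when the velocity is bounded
and the gain is large enough. For windows of finite perimeter with no edge along
their boundary, the velocity bound is sharp, and the estimate remains exact
under arbitrary intensity noise below an explicit amplitude. If some directions
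are tangent to the edges, and the image has a non-zero square-integrable
derivative along each of them, the noise-free observer is locally exponentially
stable but does not converge in finite time. This covers every non-degenerate
$W^{1,2}$ image. A counterexample shows that $W^{1,2}$ cannot be replaced by
$W^{1,p}$ with $p<2$.
\end{abstract}

\section{Introduction}

Two camera views of a plane are related by a homography, and tracking this
homography is a basic task in robot vision. Direct methods do so by minimising
the squared intensity difference between a reference image and a warped copy of
the current image \cite{LK,BM,BeM}. They are derived by linearising the image
with respect to the warp.

Nonlinear observers use the group structure of $\SL(3)$ to integrate such
information over time. Gradient observers for feature measurements were
developed in \cite{Hamel,MTH,Hua}, and globally convergent observers on matrix
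groups for landmark and vector measurements in \cite{Chang}. Velocity
uncertainty is treated in \cite{Hua,Chang} by estimating a constant unknown
parameter. Bouazza, van Goor, Mahony and Hamel \cite{B23,B26} replaced features
by the photometric cost. The main theorem of \cite{B26} states that the
resulting observer is locally exponentially stable if the image is in
$W^{2,2}$, the Hessian of the cost is positive definite, the group velocity is
known and the brightness is constant. We know of no stronger stability result
for this observer.

One motivation for the Sobolev model in \cite{B26} is to allow edges. In two
dimensions, however, $W^{2,2}$ functions are continuous. For images with jumps
the linearisation fails: the orbit of the image is not differentiable in $L^2$
\cite{DG,Wakin}. Wakin et al.\ \cite{Wakin} respond by smoothing the image at
several scales, and Vural and Frossard \cite{VF} study descent methods for
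translations of smooth patterns. Poliakovsky \cite{Pol} showed that, for a
bounded function of bounded variation, the mean squared difference under small
translations is governed by the squared jumps. This describes the
\emph{values} of the cost. An observer is driven by its \emph{gradient}, and
good behaviour of the values does not exclude critical points arbitrarily close
to the true homography.

We determine the behaviour of the gradient and find that edges improve the
observer. The main contributions are the following.
\begin{enumerate}
\item For every image of bounded variation whose edges are \emph{rigid}
(Definition~\ref{def:rigid}), we prove local convergence in finite time. The
outline of one quadrilateral suffices, whatever the rest of the image contains.
\item For these images the velocity measurement can be dropped if the velocity
is bounded and the gain is large enough. On admissible windows, the bound on
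the velocity error is sharp and brightness constancy can be relaxed to an
explicit bound on the intensity error. The estimate is still exact after a
finite time.
\item For non-rigid edges, we prove local exponential stability when the
derivatives along the edge-preserving directions are square-integrable and
non-zero. This contains the theorem of \cite{B26} and lowers its regularity
requirement from $W^{2,2}$ to $W^{1,2}$. It also gives a complete local
classification for piecewise $W^{1,2}$ patterns on a uniform background.
\item We construct a non-degenerate image, in $W^{1,p}$ for every $p<2$, for
which the observer is not locally asymptotically stable.
\end{enumerate}
That a conical cost yields finite-time convergence and exact disturbance
rejection is a familiar principle of sliding modes and nonsmooth gradient flows
\cite{Utkin,Cortes}. The new step is to prove the required gradient estimates,
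which are a form of semismoothness \cite{Mifflin}, for the photometric cost of
images of bounded variation. Like those of \cite{B26}, our convergence results
are local and concern continuous time and a continuous image domain.

Section~\ref{sec:prelim} collects background material.
Section~\ref{sec:app} defines the observer, analyses the gradient of the cost
and constructs the counterexample. Section~\ref{sec:main} proves the main
theorem. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl}
concludes.

\section{Preliminary material}\label{sec:prelim}

\subsection{Notation and the special linear group $\SL(3)$}

The Lie algebra $\gsl(3)$ of trace-free matrices carries the inner product
$\langle A,B\rangle=\tr(A^\top B)$ and the norm $|\cdot|$. On the unit sphere
$\Sp$, area is denoted by $dV$ and length by $\Ha$. Integrals with no stated
measure are taken with respect to $dV$. The group $\SL(3)$ acts on $\Sp$ by
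\[
\rho_H(x)=\frac{H^{-1}x}{|H^{-1}x|},\qquad \rho_G\circ\rho_H=\rho_{HG}.
\]
Each $A\in\gsl(3)$ generates the flow $\phi^A_t=\rho_{\exp(tA)}$ of the vector
field $v_A(x)=-(I_3-xx^\top)Ax$. We write $\phi_t$ when $A$ is clear. The
letter $c$ denotes positive constants that do not depend on the observer gain.

Let $F$ be locally Lipschitz on $\SL(3)$. At a point of differentiability its
gradient $\nabla F(E)\in\gsl(3)$ is defined by
\[
\langle\nabla F(E),A\rangle=\tfrac{d}{dh}\big|_{h=0}F(\exp(hA)E).
\]
The Clarke gradient $\partial F(E)$ is the convex hull of the limits of
$\nabla F(E_j)$ as $E_j\to E$. It is non-empty, compact and upper
semicontinuous in $E$. It contains $0$ at a local minimum, equals
$\{\nabla F(E)\}$ if $F$ is $C^1$, and satisfies
$\partial(F_1+F_2)\subset\partial F_1+\partial F_2$ \cite[Chapter~2]{Clarke}.
Suppose an inequality is continuous in $(E,G)$, convex in $G$, and holds for
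$G=\nabla F(E)$ at all points of differentiability in an open set. Then it holds
for all $G\in\partial F(E)$ on that set. We will therefore prove estimates only
at points of differentiability.

\subsection{Functions of bounded variation on the sphere}

A function $u\in L^1(\Sp)$ belongs to $BV(\Sp)$ if its distributional gradient
$Du$ is a finite measure. We put $D_Au=\langle Du,v_A\rangle$, and write
$|D_Au|$ for the total variation measure. The jump set $J_u$ has a unit normal
$\nu$ and two distinct traces $u^\pm$, and the part of $Du$ on $J_u$ is
$(u^+-u^-)\nu\,d\Ha$. We use three standard facts, which follow in charts from
\cite[Chapter~3]{AFP}.

\begin{itemize}
\item[(F1)] \emph{Transport.} One has
$D_A(u\circ\rho_E)=(D_{E^{-1}AE}\,u)\circ\rho_E$ as distributions. Hence, as
$E\to I_3$, $u\circ\rho_E\to u$ in $L^1$ and $|D_A(u\circ\rho_E)|\to|D_Au|$
weakly as measures.

\item[(F2)] \emph{Increments.} One has
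$u\circ\phi^A_h-u=\int_0^h(D_Au)\circ\phi^A_\tau\,d\tau$ as distributions.
Hence, for $K$ compact and $O\supset K$ open,
\[
\int_K|u\circ\phi_h^A-u|\le(1+o(1))\,|h|\,|D_Au|(O)\qquad(h\to0),
\]
uniformly in $u$. The map $E\mapsto u\circ\rho_E$ is locally Lipschitz into
$L^1$.

\item[(F3)] \emph{Slicing} \cite[Theorems 3.40, 3.103 and 3.108]{AFP}. Near a
point where $v_A\neq0$, choose a rectangle $\B$ of coordinates $(s,y)$ with
$v_A=\partial_s$ and $dV=\mu\,ds\,dy$. We call $\B$ a flow box. For almost every
$y$, the slice $u(\cdot,y)$ has bounded variation. Its jumps are the points of
$J_u$ on that line, and its one-sided limits there are the traces $u^\pm$. For
almost every $(y,\lambda)$, the set $\{s:u(s,y)>\lambda\}$ is, up to a null set,
a finite union of separated intervals. If $P_u(y,\lambda)$ counts their
endpoints inside $\B$, then
\[
\iint P_u\,dy\,d\lambda=\int_\B\mu^{-1}\,d|D_Au|.
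\]
For Borel $\psi\ge0$ one also has
$\int_{J_u\cap\B}\psi\,|\langle\nu,v_A\rangle|\,d\Ha
=\int\sum_{s:(s,y)\in J_u}(\psi\mu)(s,y)\,dy$.
\end{itemize}

\section{Application to homography estimation}\label{sec:app}

\subsection{Homography observer design}

The homography evolves by $\dot H=HU$. A possibly inaccurate value $\hat U$ of
the velocity is available, and $\hat U=0$ is allowed. Both $U$ and $\hat U$ are
locally integrable with values in $\gsl(3)$.

\begin{assumption}\label{as:image}
The reference image $f:\Sp\to[0,1]$ belongs to $BV(\Sp)$. The window
$\X\subset\Sp$ is open.
\end{assumption}

Only the values of $f$ near $\overline\X$ affect the local behaviour of the
observer. We call $J=J_f$ the set of \emph{edges}. The window is
\emph{admissible} if it has finite perimeter and $\Ha(J\cap\partial\X)=0$.

\begin{assumption}\label{as:noise}
The current image is $I_t=(f+n_t)\circ\rho_{H(t)^{-1}}$, where $n$ is jointly
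measurable and $|n_t(x)|\le\sigma\le1$. If $\sigma>0$, the window is admissible.
\end{assumption}

Both assumptions are in force throughout. The case $\sigma=0$ is brightness
constancy. With the error $E=\hat HH^{-1}$, the photometric cost is
\[
\C_t(E)=\frac12\int_\X(I_t\circ\rho_{\hat H}-f)^2
=\frac12\int_\X\big((f+n_t)\circ\rho_E-f\big)^2 .
\]
We write $\C$ for the cost with $n=0$. It is locally Lipschitz by (F2), and
Lemma~\ref{lem:noise} shows that $\C_t$ is too. For a gain $k>0$, the observer
is
\begin{equation}\label{eq:obs}
\dot{\hat H}=\hat H\hat U+\Delta\hat H,\qquad \Delta\in-k\,\partial\C_t(E).
\end{equation}
Our gradient is invariant under right translation. It can therefore be computed
by differentiating the first expression for the cost with respect to $\hat H$,
without knowledge of $H$. The error satisfies
\begin{equation}\label{eq:err}
\dot E=\Delta E+EW,\qquad W:=H(\hat U-U)H^{-1}.
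\end{equation}
Solutions are absolutely continuous and satisfy \eqref{eq:err} for almost every
$t$. They exist by the standard theory of upper semicontinuous convex-valued
differential inclusions \cite[\S7]{Fil}. Our estimates hold for all solutions,
so uniqueness is not needed.

\begin{remark}\label{rem:same}
If $f\in W^{1,1}$ and $\sigma=0$, then $E\mapsto f\circ\rho_E$ is $C^1$ into
$L^1$. Since $f$ is bounded, $\C$ is $C^1$. With $I^e=f\circ\rho_E$, the
correction is $\Delta=k\int_\X(I^e-f)\,\nabla I^e\,x^\top$. Thus, for
$\hat U=U$, \eqref{eq:obs} is exactly the observer of \cite{B26}.
\end{remark}

\subsection{Non-degeneracy and the gradient of the cost}

For $A\in\gsl(3)$ define a measure $m_A$ and a seminorm $N$ by
\[
m_A(S)=\frac12\int_{J\cap S}(f^+-f^-)^2\,|\langle\nu,v_A\rangle|\,d\Ha,
\qquad N(A)=m_A(\X).
\]

\begin{definition}\label{def:rigid}
Let $\gk=\ker N$. This is the space of those $A$ for which $v_A$ is tangent to
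the edges at $\Ha$-almost every point of $J\cap\X$. The edges are \emph{rigid}
if $\gk=\{0\}$. The image is \emph{regular along $\gk$} if there is an open set
$O\supset\overline\X$ such that $D_Af\in L^2(O)$ for all $A\in\gk$. In that case
we put
\[
Q(A)=\int_\X(D_Af)^2,\qquad A\in\gk.
\]
\end{definition}

Every image with rigid edges is regular along $\gk$. So is every $W^{1,2}$
image. For the latter, $\gk=\gsl(3)$ and
$Q(A)=\int_\X\langle\nabla f\,x^\top,A\rangle^2$ is the Hessian of \cite{B26}.

Let $\Pk$ be the orthogonal projection onto $\gk$. For $E$ near $I_3$ we write
\[
E=\exp\eps,\qquad \kappa=\Pk\eps,\qquad \eta=\eps-\kappa,\qquad
\omega=|\eta|+|\kappa|^2 .
\]
The first lemma controls difference quotients of the cost at points near the
identity, with no relation imposed between the step and the distance to the
identity.

\begin{lemma}\label{lem:slice}
Fix $A\in\gsl(3)$. Let $E_j\to I_3$ and $h_j\to0^+$, and put
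\[
g_j=f\circ\rho_{E_j},\qquad
q_j=\frac{(g_j\circ\phi_{h_j}-f)^2-(g_j-f)^2}{2h_j}.
\]
\begin{itemize}
\item[(i)] $\limsup\int_\X q_j\le m_A(\overline\X)$.
\item[(ii)] Suppose that $\int_O|g_j-f\circ\phi_{t_j}|^3=o(t_j)$ for some
$t_j\to0^+$ and some open $O\supset\overline\X$. Then
$\liminf\int_\X q_j\ge N(A)$.
\item[(iii)] If the window is admissible, then
$h_j^{-1}\int|\one_\X\circ\phi_{-h_j}-\one_\X|\,|g_j-f|\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: localisation.} Let $q_j^\pm\ge0$ be the positive and negative
parts of $q_j$. We show that, for continuous $\psi\ge0$,
\begin{equation}\label{eq:upper}
\limsup\int\psi q_j^+\le\int\psi\,dm_A .
\end{equation}
Under the hypothesis of (ii), and for $\psi$ supported in $O$, we also show that
\begin{equation}\label{eq:lower}
\int\psi q_j\to\int\psi\,dm_A,\qquad \int\psi q_j^-\to0 .
\end{equation}
Letting $\psi\downarrow\one_{\overline\X}$ in \eqref{eq:upper} gives (i). For
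(ii), note that \eqref{eq:lower} gives $\int_\X q_j^-\to0$. Then use
$\int_\X q_j\ge\int\psi q_j-\int_\X q_j^-$ for $\psi\le\one_\X$, and let
$\psi\uparrow\one_\X$.

We have $|q_j|\le|g_j\circ\phi_{h_j}-g_j|/h_j$. By (F1) and (F2), the set
$\{|v_A|\le\delta\}$ contributes at most $c\delta$ to $\limsup\int|q_j|$. Its
$m_A$-measure is at most $c\delta$. By (F2) applied to $\one_\X$, it also
contributes at most $c\delta$ to the upper limit in (iii). After a partition of
unity, we may therefore insert in all integrals a weight $\psi$ compactly
supported in a flow box $\B$. We choose $\B$ with $|D_Af|(\partial\B)=0$, and
with $\B\subset O$ in case (ii). It suffices to prove each claim along a
subsequence of an arbitrary subsequence.

\emph{Step 2: endpoints of level sets.} Write $P_j=P_{g_j}$ and $P=P_f$. By
(F1) and (F3), $\iint P_j\to\iint P$. Since $g_j\to f$ in $L^1$, along a
subsequence the sets $\{g_j(\cdot,y)>\lambda\}$ converge in measure to
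$\{f(\cdot,y)>\lambda\}$ for almost every $(y,\lambda)$.

Let $p_1<\dots<p_P$ be the endpoints of the limit set. Put $e_i=1$ for a left
endpoint and $e_i=-1$ for a right endpoint. For large $j$, any given
neighbourhood of $p_i$ contains an endpoint of the $j$th set with the same
orientation. In particular $\liminf P_j\ge P$. Dominated convergence gives
$(P-P_j)^+\to0$ in $L^1$, and hence $P_j\to P$ in $L^1$. Along a further
subsequence, $P_j\to P$ almost everywhere, with an integrable majorant. As these
functions are integer-valued, for almost every $(y,\lambda)$ and all large $j$
the $j$th set has exactly $P$ endpoints $p_{j,i}$. They have orientations $e_i$,
and $p_{j,i}\to p_i$.

\emph{Step 3: the upper bound.} We have $q_j=\int_0^1q_{j,\lambda}\,d\lambda$,
where
\[
q_{j,\lambda}(s,y)=\frac{\lambda-f(s,y)}{h_j}
\big(\one_{\{g_j(s+h_j,y)>\lambda\}}-\one_{\{g_j(s,y)>\lambda\}}\big).
\]
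Also $\int\psi\mu|q_{j,\lambda}|\,ds\le cP_j$, so Step~2 provides an integrable
majorant. Fix $(y,\lambda)$ as in Step~2 and suppress $y$. Discarding countably
many $\lambda$, assume that $\lambda$ is not a one-sided limit of $f$ at a jump.
For large $j$, almost everywhere on the support of $\psi$,
\begin{equation}\label{eq:boxes}
q_{j,\lambda}(s)=\sum_ie_i\,(\lambda-f(s))\,
\frac{\one_{(p_{j,i}-h_j,\;p_{j,i})}(s)}{h_j}.
\end{equation}
If $f$ is continuous at $p_i$, then $f(p_i)=\lambda$ and the $i$th term tends to
zero in $L^1$. Otherwise $\lambda$ lies strictly between $f(p_i-)$ and
$f(p_i+)$. Then $e_i(\lambda-f(s))$ tends to $|\lambda-f(p_i-)|$ as
$s\uparrow p_i$, and to a negative number as $s\downarrow p_i$. Therefore
\begin{equation}\label{eq:level}
\limsup\int\psi\mu\,q_{j,\lambda}^+\,ds
\le\sum_i(\psi\mu)(p_i)\,|\lambda-f(p_i-)| .
\end{equation}
A jump point $p$ occurs in this sum for the levels between $f(p-)$ and $f(p+)$.
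The integral of $|\lambda-f(p-)|$ over these levels is
$\frac12(f(p+)-f(p-))^2$. By (F3), the right side of \eqref{eq:level} thus
integrates over $(y,\lambda)$ to $\int\psi\,dm_A$. Fatou's lemma gives
\eqref{eq:upper}.

\emph{Step 4: the lower bound.} In case (ii), pass to a subsequence along which,
for almost every $y$,
\[
t_j^{-1}\int|g_j(s)-f(s+t_j)|^3\,ds\to0 .
\]
We claim that $p_{j,i}<p_i$ for large $j$ whenever $p_i$ is a jump. Suppose
that $p_{j,i}\ge p_i$ infinitely often, and that $e_i=1$. The other endpoints
stay away from $p_i$, so for large such $j$ we have $g_j\le\lambda$ almost
everywhere on $(p_i-t_j,p_i)$. On this interval $f(s+t_j)$ tends uniformly to
$f(p_i+)>\lambda$. This contradicts the last display. For $e_i=-1$, reverse the
inequalities between intensities.

At a jump, the interval in \eqref{eq:boxes} therefore lies to the left of $p_i$.
Hence $q_{j,\lambda}^-\to0$ in $L^1$ on the support of $\psi$, and
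$\int\psi\mu\,q_{j,\lambda}\,ds$ converges to the right side of
\eqref{eq:level}. Dominated convergence gives \eqref{eq:lower}.

\emph{Step 5: the boundary term.} For almost every $y$, the slice of an
admissible window has finitely many endpoints, and their number is integrable in
$y$. Each endpoint $p$ lies on $\partial\X$. Almost every flow line misses the
$\Ha$-null set $J\cap\partial\X$, so we may assume that $f(\cdot,y)$ is
continuous at $p$. Apply Step~2 to levels just below and just above $f(p)$. It
shows that the essential supremum of $|g_j-f|$ on $(p,p+h_j)$ tends to zero.
On the support of $\psi$,
\[
|\one_\X(s-h_j)-\one_\X(s)|\le\sum_p\one_{(p,p+h_j)}(s),
\]
so dominated convergence gives (iii).
\end{proof}

The next lemma takes the place of the Hessian expansion. Its errors are small
relative to $\omega$, which is linear across the edges and quadratic along them.

\begin{lemma}\label{lem:grad}
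Let $f$ be regular along $\gk$. As $\eps\to0$, uniformly over
$G\in\partial\C(\exp\eps)$,
\begin{align}
\langle G,\eta\rangle&\ge N(\eta)-o(\omega),\label{eq:g1}\\
\langle G,\kappa\rangle&=Q(\kappa)+o(\omega),\label{eq:g2}\\
\Pk G&=o(1).\label{eq:g3}
\end{align}
\end{lemma}

\begin{proof}
Shrink the set $O$ of Definition~\ref{def:rigid} so that the derivatives are
square-integrable near $\overline O$. Put $d_\kappa=f\circ\rho_{\exp\kappa}-f$.
Composition with $\rho_E$ is strongly continuous on $L^2$ and $\gk$ is
finite-dimensional, so (F2) gives
\begin{equation}\label{eq:dk}
d_\kappa=D_\kappa f+o(|\kappa|)\quad\text{in }L^2(O).
\end{equation}
In particular $d_\kappa^2/|\kappa|^2$ is uniformly integrable as $\kappa\to0$.
Since $|d_\kappa|\le1$ and $d_\kappa\to0$ in measure,
\begin{equation}\label{eq:cube}
\int_O|d_\kappa|^3=o(|\kappa|^2).
\end{equation}

Suppose \eqref{eq:g1} fails. Then there are $\delta>0$ and points of
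differentiability $E_j=\exp(\kappa_j+\eta_j)\to I_3$ with
\begin{equation}\label{eq:contra}
\langle\nabla\C(E_j),\eta_j\rangle<N(\eta_j)-\delta\omega_j .
\end{equation}
The gradients are bounded, so $t_j:=|\eta_j|\ge c\,\omega_j>0$. Thus
$|\kappa_j|^2=O(t_j)$. We may assume that $\eta_j/t_j\to A$. Since
$\exp(\kappa+\eta)-\exp\eta\exp\kappa=O(|\kappa||\eta|)$, we have
\[
E_j=\exp(t_jA)\exp(\kappa_j)+o(t_j).
\]
By (F2), $f\circ\rho_{E_j}-f\circ\phi^A_{t_j}$ differs from
$d_{\kappa_j}\circ\phi^A_{t_j}$ by a bounded function of $L^1$ norm $o(t_j)$.
By \eqref{eq:cube}, the hypothesis of Lemma~\ref{lem:slice}(ii) holds on a
slightly smaller neighbourhood of $\overline\X$. Choose $h_j\to0^+$ so small
that $\int_\X q_j$ is within $1/j$ of $\langle\nabla\C(E_j),A\rangle$. Then
$\liminf\langle\nabla\C(E_j),A\rangle\ge N(A)$. This contradicts
\eqref{eq:contra} after division by $t_j$.

Now let $G=\nabla\C(E)$, $r_E=f\circ\rho_E-f$ and $A\in\gk$. The curves
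$\exp(hA)E$ and $E\exp(hA)$ have tangent vectors $AE$ and $EA$. Along the second,
the warped image is differentiable in $L^2(\X)$, with derivative
$(D_Af)\circ\rho_E$. The differential of $\C$ is bounded, so
\begin{equation}\label{eq:left}
\langle G,A\rangle=\int_\X r_E\,(D_Af)\circ\rho_E+O(|AE-EA|).
\end{equation}
Since $r_E\to0$ in $L^2$, this proves \eqref{eq:g3}.

Finally take $A=\kappa$. It commutes with $\exp\kappa=E+O(|\eta|)$, so the error
in \eqref{eq:left} is $O(|\kappa||\eta|)=o(\omega)$. Write $r_E=d_\kappa+z$.
Then $|z|\le1$ and $\|z\|_2^2\le\|z\|_1\le c|\eta|$, so
$\|r_E\|_{L^2(\X)}=O(\omega^{1/2})$. As
$(D_\kappa f)\circ\rho_E=D_\kappa f+o(|\kappa|)$ in $L^2(\X)$, equations
\eqref{eq:dk} and \eqref{eq:left} give
\[
\langle G,\kappa\rangle=Q(\kappa)+\int_\X z\,D_\kappa f+o(\omega).
\]
For fixed $u\in L^2(\X)$ and any $L>0$,
\[
\Big|\int_\X zu\Big|\le cL|\eta|+c|\eta|^{1/2}\,\|u\one_{\{|u|>L\}}\|_2 .
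\]
Hence $\int_\X zu=o(|\eta|^{1/2})$. Applying this to $u=D_Af$ for $A$ in a basis
of $\gk$ gives $\int_\X zD_\kappa f=o(|\kappa||\eta|^{1/2})=o(\omega)$. This
proves \eqref{eq:g2}.
\end{proof}

To measure the effect of noise, put $M_0=0$. For $\sigma>0$ define the seminorm
\[
M_\sigma(A)=\sigma\,|D_Af|(\overline\X)+\tfrac14\sigma^2\,\|\dv(\one_\X v_A)\| ,
\]
where $\|\cdot\|$ is the total variation of a measure. It is finite because the
window has finite perimeter.

\begin{lemma}\label{lem:noise}
The function $R=\C_t-\C$ is locally Lipschitz, uniformly in the noise. As
$E\to I_3$,
\[
|\langle G,A\rangle|\le M_\sigma(A)+o(1)|A|
\qquad\text{for all }G\in\partial R(E),\ A\in\gsl(3),
\]
uniformly in $t$, in the noise and in $\sigma\le1$.
\end{lemma}

\begin{proof}
Assume $\sigma>0$. Put $b=n_t\circ\rho_E$, $g=f\circ\rho_E$ and $w=\one_\X$, so
that $R(E)=\int w\,(b(g-f)+\frac12b^2)$. Let $w_h$ be $w\circ\phi^A_{-h}$
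multiplied by the Jacobian of $\phi^A_{-h}$. A change of variables gives
\begin{equation}\label{eq:three}
R(\exp(hA)E)-R(E)=\int bw_h(f-f\circ\phi_{-h})
+\frac12\int b^2(w_h-w)+\int b(w_h-w)(g-f).
\end{equation}
For smooth $\psi$,
\[
\int(w_h-w)\psi=\int_0^h\!\!\int w\,D_A(\psi\circ\phi_\tau)\,dV\,d\tau .
\]
Integration by parts shows that $\|w_h-w\|_1\le|h|\,\|\dv(wv_A)\|$. Together
with (F2), this bounds \eqref{eq:three} by $c|h|$ for unit $A$, which proves the
Lipschitz property.

Let $h\to0^+$. The first term in \eqref{eq:three} is at most
\[
\sigma\int_\X|f\circ\phi_h-f|\le\sigma h\,\big(|D_Af|(\overline\X)+o(1)\big).
\]
Since $\int(w_h-w)=0$, we may replace $b^2$ by $b^2-\sigma^2/2$ in the second
term. It is then at most $\frac14\sigma^2h\|\dv(wv_A)\|$. The third is at most
$h(\zeta_A(E)+o(1))$, where
\[
\zeta_A(E)=\limsup_{h\to0^+}\frac1h\int|w_h-w|\,|g-f|
\]
does not depend on the noise. We have $w_h-w\circ\phi_{-h}=O(h)$ uniformly, so
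Lemma~\ref{lem:slice}(iii) shows that $\zeta_A(E)\to0$ as $E\to I_3$. Thus
$\langle\nabla R(E),A\rangle\le M_\sigma(A)+o(1)$ for each fixed $A$. Both
$\langle\nabla R(E),\cdot\rangle$ and $M_\sigma$ are uniformly Lipschitz, so the
estimate is uniform on the unit sphere of $\gsl(3)$. Apply it to $\pm A$.
\end{proof}

\subsection{Generation of images with spurious minima}

Regularity along $\gk$ cannot be omitted, even for continuous images with no
continuous symmetry.

\begin{proposition}\label{prop:counter}
For every non-empty open window there is an image $f:\Sp\to[0,1]$ with the
following properties.
\begin{itemize}
\item[(i)] It is in $W^{1,p}$ for all $1\le p<2$, and is H\"older continuous of
every order less than one.
\item[(ii)] For every $A\ne0$, $D_Af$ is not almost everywhere zero on $\X$.
\item[(iii)] With $W=0$ and $\sigma=0$, every neighbourhood of $I_3$ contains a
non-empty open set of initial errors from which no solution converges to $I_3$.
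\end{itemize}
\end{proposition}

\begin{proof}
Choose $x_1,\dots,x_4\in\X$, any three of which are linearly independent, and
take normal coordinates $y=(y_1,y_2)$ at each. If $v_A$ vanishes at all four
points, they are eigenvectors of $A$, so $A$ is scalar and hence zero. The eight
components $\ell_{il}(A)$ of the vectors $v_A(x_i)$ are therefore linear
coordinates on $\gsl(3)$.

Fix $\chi\in C_c^\infty(\R^2)$ with $\int\chi^2dy=1$. For small $t>0$ put
$L=\log(1/t)$ and $a_t=t\log L$. In each of the four charts define
\[
u_t(y)=a_tL\,\chi(Ly)\big(\cos(y_1/t)+\cos(y_2/t)\big),
\]
and put $u_t=0$ elsewhere. Then $\|u_t\|_\infty=O(tL\log L)$,
$\|\nabla u_t\|_\infty=O(L\log L)$, and the support has area $O(L^{-2})$. So
$u_t\to0$ in each of the spaces in (i).

Near the support, $\rho_{\exp(tA)}$ sends $y_l$ to $y_l+t\ell_{il}(A)+O(t/L)$.
Rescale $y$ by $L$, and note that $tL\to0$. The Riemann--Lebesgue lemma gives,
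uniformly for bounded $A$,
\[
\frac1{2a_t^2}\|u_t\circ\rho_{\exp(tA)}-u_t\|_2^2\to
\Phi(A):=\frac12\sum_{i,l}\big(1-\cos\ell_{il}(A)\big).
\]

Let $f=\frac12+\sum_{j\ge1}u_{t_j}$. Choose the $t_j\downarrow0$ successively,
so small that all supports lie in a fixed compact subset of $\X$ and:
\begin{itemize}
\item the norms of $u_{t_j}$ in $W^{1,2-1/(j+1)}$ and $C^{1-1/(j+1)}$ are at most
$2^{-j-1}$;
\item $\|u_{t_j}\|_\infty\le2^{-j}a_{t_i}$ for all $i<j$;
\item the Lipschitz constant of $\sum_{i<j}u_{t_i}$ is at most $a_{t_j}/(jt_j)$.
\end{itemize}
Then $0\le f\le1$ and (i) holds. For bounded $A$, the terms before and after the
$j$th contribute $o(a_{t_j})$ to $f\circ\rho_{\exp(t_jA)}-f$. Hence
\begin{equation}\label{eq:Phi}
a_{t_j}^{-2}\,\C(\exp(t_jA))\to\Phi(A)\quad\text{uniformly on bounded sets.}
\end{equation}

If $D_Af=0$ on $\X$, then $D_Af=0$ on $\Sp$, and $\C(\exp(sA))=0$ for all $s$.
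By \eqref{eq:Phi}, $\Phi(sA)=0$ for all $s$, so $A=0$. This proves (ii).

Take $A_*\ne0$ with all $\ell_{il}(A_*)\in2\pi\mathbb Z$. Let $S$ be a small
closed ball about $A_*$, not containing $0$, with $\Phi>0$ on $\partial S$. For
large $j$, consider the points of $\exp(t_jS)$ at which $\C$ is less than its
minimum over $\exp(t_j\partial S)$. They form an open set, which is non-empty by
\eqref{eq:Phi}. By Remark~\ref{rem:same}, $\C$ is $C^1$ and does not increase
along solutions, so this set is forward invariant. The compact sets
$\exp(t_jS)$ exclude $I_3$ and shrink to it, which proves (iii).
\end{proof}

\section{Gradient-based observer analysis}\label{sec:main}

Let $\alpha>0$ be the minimum of $N$ on the unit sphere of $\gk^\perp$, with
$\alpha=1$ if $\gk^\perp=\{0\}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:image} and~\ref{as:noise}, consider any solution of
the observer \eqref{eq:obs}, and write $\eps=\log E$.
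\begin{itemize}
\item[(a)] \emph{Finite-time convergence.} Suppose the edges are rigid, and let
$0\le\theta<1$. There is $r>0$, depending only on $f$, $\X$ and $\theta$, with
the following property. If $|\eps(0)|\le r$ and
\begin{equation}\label{eq:margin}
\frac{|\langle W(t),A\rangle|}{k}+M_\sigma(A)\le\theta N(A)
\quad\text{for all }A\in\gsl(3)\text{ and almost all }t,
\end{equation}
then
\[
|\eps(t)|\le\max\big\{0,\ |\eps(0)|-\tfrac12k(1-\theta)\alpha t\big\}.
\]
In particular $\hat H(t)=H(t)$ for all $t\ge2|\eps(0)|/(k(1-\theta)\alpha)$.

\item[(b)] \emph{Exponential convergence.} Suppose that $\sigma=0$,
$\gk\ne\{0\}$, $f$ is regular along $\gk$, and
$\beta:=\min\{Q(A):A\in\gk,\ |A|=1\}>0$. For each $0<\gamma<\beta$ there are
$r,\delta>0$, independent of $k$, such that $|\eps(0)|\le r$ and
$\|W\|_\infty\le\delta k$ imply
\[
|\eps(t)|\le2e^{-k\gamma t}|\eps(0)|+\frac{2\|\Pk W\|_\infty}{k\gamma}.
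\]
If also $W=0$ and $\eps(0)\in\gk$, then $|\eps(t)|\ge e^{-ckt}|\eps(0)|$.

\item[(c)] \emph{Necessity.} Suppose that $\sigma=0$ and the window is
admissible. If $\hat H=H$ on a time interval, then
$|\langle W(t),A\rangle|\le kN(A)$ for all $A$ and almost all $t$ in that
interval.
\end{itemize}
\end{theorem}

Part (c) shows that, without noise, \eqref{eq:margin} cannot be relaxed to any
$\theta>1$. Together with (a), it shows that on an admissible window the observer
rejects all small velocity errors exactly if and only if the edges are rigid.

\begin{proof}
By \eqref{eq:err}, $\dot E=\Gamma E$ with $\Gamma=\Delta+EWE^{-1}$. The
differential of the exponential map gives
\begin{equation}\label{eq:log}
\dot\eps=\Gamma-\tfrac12[\eps,\Gamma]+O(|\eps|^2|\Gamma|),\qquad
\Gamma=\Delta+W+O(|\eps||W|).
\end{equation}
In (a) and (b) we have $|W|\le ck$ and $|\Gamma|\le ck$ near the identity,
taking $\delta\le1$ in (b). All terms $o(\cdot)$ below refer to $\eps\to0$ and
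are independent of $k$ and $t$.

\emph{(a)} Here $\eta=\eps$ and $\omega=|\eps|$. By the sum rule,
$\Delta=-k(G+G')$ with $G\in\partial\C(E)$ and $G'\in\partial R(E)$.
Lemmas~\ref{lem:grad} and~\ref{lem:noise} give
\[
\frac{d}{dt}\frac{|\eps|^2}{2}
\le-kN(\eps)+kM_\sigma(\eps)+|\langle W,\eps\rangle|+k\,o(|\eps|)
\le-k(1-\theta)\alpha|\eps|+k\,o(|\eps|).
\]
Choose $r$ so that the right side is at most $-\frac12k(1-\theta)\alpha|\eps|$
for $|\eps|\le2r$. Then $|\eps|$ does not increase, and it decreases at the
stated rate while it is positive.

\emph{(b)} Write $\Delta=-kG$. The gradient need not be small near the identity,
so the commutator in \eqref{eq:log} contributes to $\frac{d}{dt}|\eps|^2$ at the
same order as $kQ(\kappa)$. We cancel it with a cubic term. Define a quadratic
map $\Xi$ on $\gsl(3)$ by
$\langle\Xi(\eps),Y\rangle=\frac12\langle\eps,[\eps,Y]\rangle$ for all $Y$, and
put
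\[
\mathcal L=\tfrac12|\eps|^2+\langle\eta,\Xi(\kappa)\rangle
=\tfrac12|\eps|^2\,(1+O(|\eps|)).
\]
We have $\Xi(\eps)=\Xi(\kappa)+O(|\eta||\eps|)$, and $|\eps|^2\le\omega$ for
small $\eps$. Hence \eqref{eq:log} gives
\begin{align*}
\dot{\mathcal L}
&=\langle\eps-\Xi(\eps),\Gamma\rangle
+\langle\Xi(\kappa)-\Pk\Xi(\kappa),\Gamma\rangle
+O\big(k(|\eps|^3+|\eta||\eps|)\big)\\
&=\langle\eps-\Pk\Xi(\kappa),\Gamma\rangle+k\,o(\omega).
\end{align*}
By \eqref{eq:g3}, $\langle\Pk\Xi(\kappa),G\rangle=o(|\kappa|^2)$. The terms
involving $W$ sum to at most $|\Pk W||\eps|+c\delta k\omega$. Using
\eqref{eq:g1} and \eqref{eq:g2}, we obtain
\[
\dot{\mathcal L}\le-k\big(\alpha|\eta|+\beta|\kappa|^2\big)
+k(c\delta+o(1))\,\omega+|\Pk W||\eps| .
\]
Put $\xi=\sqrt{2\mathcal L}$. Since $\gamma<\beta$ and $|\eta|^2=o(|\eta|)$,
there is $r_0>0$ such that, for all small $\delta$ and $|\eps|\le r_0$,
\[
|\eps|/\sqrt2\le\xi\le\sqrt2\,|\eps|,\qquad
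\dot{\mathcal L}\le-k\gamma\xi^2+\sqrt2\,|\Pk W|\,\xi .
\]
Thus $\dot\xi\le-k\gamma\xi+\sqrt2|\Pk W|$ wherever $\xi>0$. This gives the upper
bound as long as $|\eps|\le r_0$. Choosing $r$ and $\delta$ with
$2r+2\delta/\gamma<r_0$ makes it valid for all time.

For the lower bound, let $W=0$. Where $|\eta|>|\kappa|^2$ we have
$\omega\le2|\eta|$, so \eqref{eq:g1} and \eqref{eq:log} give
\[
\frac{d}{dt}\big(|\eta|-|\kappa|^2\big)\le-k\alpha+k\,o(1)<0,
\]
after decreasing $r_0$ if necessary. A solution that starts in $\gk$ therefore
keeps $|\eta|\le|\kappa|^2$. In this region $|\langle G,\eps\rangle|\le c|\eps|^2$,
by \eqref{eq:g2} and the boundedness of $G$. Hence
$\frac{d}{dt}|\eps|^2\ge-2ck|\eps|^2$.

\emph{(c)} If $E=I_3$ on an interval, then $W=-\Delta\in k\,\partial\C(I_3)$
almost everywhere on it. Let $E_j\to I_3$ be points of differentiability, and
choose $h_j$ as in the proof of Lemma~\ref{lem:grad}. Lemma~\ref{lem:slice}(i)
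gives $\limsup\langle\nabla\C(E_j),A\rangle\le m_A(\overline\X)=N(A)$. Hence
$\langle G,A\rangle\le N(A)$ for all $G\in\partial\C(I_3)$ and all $A$.
\end{proof}

Taking $f\in W^{1,2}$ and $W=0$ in (b) gives the local exponential stability of
\cite[Theorem~1]{B26} with one derivative fewer. The image of
Proposition~\ref{prop:counter} shows that no $W^{1,p}$ with $p<2$ would do. Two
further consequences follow.

\begin{corollary}[Tracking without velocity measurements]\label{cor:free}
Suppose the edges are rigid. There is $r>0$, depending only on $f$ and $\X$,
with the following property. Let $\hat U=0$, $|\dot HH^{-1}|\le L$ and
$k\ge4L/\alpha$. Let $\sigma$ be small enough that $M_\sigma\le N/4$. If
$|\eps(0)|\le r$, then $\hat H(t)=H(t)$ for all $t\ge4|\eps(0)|/(k\alpha)$.
\end{corollary}

\begin{proof}
Here $W=-\dot HH^{-1}$, so \eqref{eq:margin} holds with $\theta=1/2$.
\end{proof}

\begin{corollary}[Piecewise $W^{1,2}$ images]\label{cor:class}
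Suppose that $Df$ is the sum of its jump part and an $L^2$ function. Suppose
also that $\X=\Sp$, or that $f$ is constant outside a compact subset of $\X$.
Let $W=0$ and $\sigma=0$, and let
$\mathrm{Stab}(f)=\{E:f\circ\rho_E=f\text{ a.e.}\}$. Exactly one of the following
holds.
\begin{enumerate}
\item $\mathrm{Stab}(f)$ is not discrete, and $I_3$ is not asymptotically stable.
\item $\mathrm{Stab}(f)$ is discrete and the edges are not rigid. Then $I_3$ is
locally exponentially stable, but not finite-time stable.
\item The edges are rigid, and $I_3$ is locally finite-time stable.
\end{enumerate}
\end{corollary}

\begin{proof}
For $A\in\gk$ the jump part of $D_Af$ vanishes, so $f$ is regular along $\gk$.
The stabilizer is a closed subgroup, with Lie algebra
\[
\{A:D_Af=0\}=\{A\in\gk:Q(A)=0\}.
\]
If this contains some $A\ne0$, then every $\exp(sA)$ minimises $\C$ and is an
equilibrium. Otherwise Theorem~\ref{thm:main}(a) or (b) applies.
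\end{proof}

\subsection{Matrix-gain extension of the gradient observer}

\begin{proposition}
Let $K$ be a self-adjoint positive definite operator on $\gsl(3)$.
Theorem~\ref{thm:main} holds for the correction
$\Delta\in-kK\,\partial\C_t(E)$, provided that inner products, norms,
projections, $\alpha$ and $\beta$ are defined using
$\langle A,K^{-1}B\rangle$.
\end{proposition}

\begin{proof}
The set $K\,\partial\C_t$ is the Clarke gradient for the new inner product. The
proofs above apply to any inner product on $\gsl(3)$.
\end{proof}

This covers the inverse-Hessian gain and the two-gain correction of \cite{B26}.
For a non-degenerate $W^{1,2}$ image the inverse-Hessian gain gives $\beta=1$, so
every rate below $k$ is attained locally.

\section{Examples}\label{sec:ex}

\paragraph{Four straight edges.}
Suppose that $J\cap\X$ contains a set of positive length on the image line
$\{x:a^\top x=0\}$. There $\nu$ is parallel to $a$. Each $A\in\gk$ then satisfies
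$a^\top Ax=0$ for two independent vectors $x\perp a$, so $a$ is an eigenvector of
$A^\top$. Four such lines, no three concurrent, force $A=0$. Hence
Corollary~\ref{cor:free} applies to every image of bounded variation that
contains part of each side of a convex quadrilateral as an edge. Nothing else is
required of its texture.

\paragraph{Triangles and conics.}
If the edges are the sides of one triangle, the same argument gives
$\dim\gk=2$. Suppose instead that they form an arc of a non-degenerate conic
$x^\top Sx=0$. Then $A\in\gk$ exactly when $x^\top SAx$ vanishes on the conic,
that is, when $SA+A^\top S$ is a multiple of $S$. The multiple is zero because
$\tr A=0$, so $\dim\gk=3$. If the shading satisfies the hypotheses of
Theorem~\ref{thm:main}(b), then only two, respectively three, components of a
small velocity error affect the limiting accuracy.

\paragraph{Noise tolerance of two-level images.}
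Let $f$ take two values that differ by $d$, with rigid edges and an admissible
window. Put
\[
\Lambda(A)=\int_{J\cap\X}|\langle\nu,v_A\rangle|\,d\Ha,\qquad
\tau=\max_{A\ne0}\frac{\|\dv(\one_\X v_A)\|}{\Lambda(A)} .
\]
Then $N=\frac12d^2\Lambda$ and $|D_Af|(\overline\X)=d\,\Lambda(A)$. For bounded
$W$, condition \eqref{eq:margin} holds with some $\theta<1$ and all large $k$ as
soon as
\[
\sigma<\frac{d}{1+\sqrt{1+\tau/2}} .
\]
The ratio $\tau$ is small when every infinitesimal homography crosses many
edges, and the bound then approaches $d/2$. No estimator tolerates $\sigma=d/2$,
because such noise can turn the image into a constant. For a continuous image,
by contrast, no estimator is exact for any $\sigma>0$: sufficiently close
homographies can produce the same noisy image.

\section{Conclusions}\label{sec:concl}

The local behaviour of the intensity-based observer on $\SL(3)$ is governed by a
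seminorm $N$ carried by the edges and a quadratic form $Q$ on its kernel. When
$N$ is a norm, the observer recovers the homography exactly in finite time,
despite velocity and intensity errors within the margin \eqref{eq:margin}.
Otherwise the noise-free observer is locally exponentially stable provided that
$Q$ is finite near the window and positive definite. The square-integrability in
this condition cannot be weakened to $L^p$ with $p<2$.

The radius of attraction obtained here is independent of the gain, but it is not
explicit. Exactness is also a property of the continuous model. Quantifying the
radius, and the residual error caused by blur, pixel sampling and time
discretisation, is left for future work.

\end{document}
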